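\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\F}{\mathsf F}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\uT}{\underline T_k}

\title{A block diagonal backward model for the Lanczos algorithm\\ in finite precision arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

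\begin{document}
\maketitle

\begin{abstract}
Chen showed that $k$ steps of finite precision Lanczos on $A$ give the same coefficients as exact Lanczos on a perturbation of $I_{k+1}\otimes A$ of size $\operatorname{poly}(k)\,\eps\norm A$. That perturbation couples the copies of $A$. We prove, under the same assumptions, that no coupling is needed: the computed coefficients are exact for a direct sum of matrices $A+E_r$, each started from a multiple of the original vector. Weighted by the starting vector, the root mean square of $\norm{E_r}_\F$ is $O(\sqrt k\,\eps\norm A)$ for every admissible choice of rounding errors, and the maximum is $O(k\eps\norm A)$. Both orders are optimal, and the first is required even by runs that never lose orthogonality. We also give a clustered model of order at most $n+k$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric and let $v$ be a unit vector. After $k$ steps, the Lanczos algorithm returns a tridiagonal matrix $T_k$ and a further coefficient $\beta_k$. In exact arithmetic these depend only on the spectral measure
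\[
 \mu(A,v):=\sum_i (x_i^\T v)^2\,\delta_{\lambda_i},
\]
where $(\lambda_i,x_i)$ are orthonormal eigenpairs of $A$. In finite precision the algorithm can run for more than $n$ steps and can find a simple eigenvalue many times. Thus, in general, no single matrix $A+E$ explains its output.

Paige described the local rounding errors and the way in which they destroy orthogonality \cite{Pai76,Pai80}. Greenbaum proved that the computed $T_k$ is exact for a larger matrix whose eigenvalues cluster near those of $A$ \cite{Gre89}. Her bound on the cluster radius involves the fourth root of the accuracy parameter $\eps$. Greenbaum and Strako\v s then imitated finite precision runs by splitting each eigenvalue, and its weight, over a tiny interval \cite{GS92}. Later, Paige obtained a model whose perturbation is linear in $\eps$ \cite{Pai09,Pai10}. It is a perturbation of $\diag(T_k,A)$, and so may have eigenvalues far from those of $A$.

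Chen removed this drawback \cite[Theorem 5.7]{Che26}. He proved that $T_k$ and $\beta_k$ are exact for
\begin{equation}\label{eq:chen}
 \bigl(I_{k+1}\otimes A+\Delta,\ \col(q_1,0,\dots,0)\bigr),
 \qquad \norm\Delta\le \operatorname{poly}(k)\,\eps\norm A,
\end{equation}
where $q_1$ is the first computed vector scaled to unit length. Knyazev found the smallest $\Delta$ compatible with Chen's basis, an explicit bound of order $k^4\eps\norm A$, and lower bounds for individual runs \cite{Kny26,Kny27}. Sinha adapted the construction to block Lanczos \cite{Sin26}. In these models $\Delta$ mixes the copies of $A$, so the enlarged problem is not assembled from nearby problems of the original size. Chen and Trogdon do obtain a nearby problem of the original size, by changing the starting vector, but they require a regular spectral measure \cite{CT24}.

\subsection{Aim and organization}

Our aim is to remove the mixing from \eqref{eq:chen} and to determine the size of the resulting backward error. The main result, Theorem~\ref{thm:main}, states that $T_k$ and $\beta_k$ are exact for
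\[
 \widetilde A=\diag(A+E_1,\dots,A+E_m),\qquad
 \widetilde v=\col(c_1q_1,\dots,c_mq_1),\qquad \sum_r c_r^2=1,
\]
where $m\le 2k+1$, the $E_r$ are symmetric, and, for an absolute constant $C$,
\[
 \Bigl(\sum_r c_r^2\norm{E_r}_\F^2\Bigr)^{1/2}\le C\sqrt k\,\eps\norm A,
 \qquad
 \max_r\norm{E_r}_\F\le Ck\eps\norm A .
\]
The spectral measure of this model is an average of the measures $\mu(A+E_r,q_1)$ of ordinary nearby problems. We make no assumption on the spectrum and no statistical assumption on the errors. There are runs for which every $\Delta$ in \eqref{eq:chen} has norm at least $k\eps\norm A/2$. The first bound shows that blocks with errors that large carry only an $O(1/k)$ share of the weight.

The price is that our proof gives no formula for the $E_r$, that $C$ is large, and that the model reproduces the coefficients but not the computed vectors.

Section~\ref{sec:setup} fixes the arithmetic. Section~\ref{sec:local} builds a coupled model in which the first copy of $A$ is perturbed much less than the later ones may be. Section~\ref{sec:decouple} contains the main new tool, a decoupling theorem for arbitrary symmetric matrices. Section~\ref{sec:backward} deduces the backward theorem, a variant with $k+1$ commuting blocks that compresses to order $n+k$, and a consequence for quadrature. Section~\ref{sec:lower} proves lower bounds.

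\subsection{Notation}

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$; in particular, no dependence on $k$ or $n$ is hidden. The Euclidean and operator norms are $\norm\cdot$, and the Frobenius norm is $\norm\cdot_\F$. We put $[A,U]=AU-UA$, and $\col$ stacks blocks vertically. Square roots of vectors are entrywise. A \emph{mixture} is a finite convex combination.

\section{Setup}\label{sec:setup}

\subsection{Arithmetic and normalization}

We use the algorithm and the error model of \cite{Che26}. Let $v_1$ be the normalized input vector, $v_0=0$ and $\beta_0=0$. Step $j$ computes
\begin{gather*}
 u_j=\fl(Av_j),\qquad w_j=\fl(u_j-\beta_{j-1}v_{j-1}),\qquad \alpha_j=\fl(v_j^\T w_j),\\
 z_j=\fl(w_j-\alpha_jv_j),\qquad (\beta_j,v_{j+1})=\textsc{normalize}(z_j).
\end{gather*}
If $z_j=0$, then $\beta_j=0$ and the algorithm stops.

\begin{assumption}\label{ass}
The errors in $\fl(x^\T y)$, $\fl(x\pm\alpha y)$ and $\fl(Ax)$ are at most $\eps\norm x\norm y$, $\eps(\norm x+|\alpha|\norm y)$ and $\eps\norm A\norm x$, respectively. Normalizing $y\neq0$ returns $\beta>0$ and $x$ with $\norm{\beta x-y}\le\eps\norm y$ and $|x^\T x-1|\le\eps$. The number of steps satisfies $k\eps\le1/100$.
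\end{assumption}

\subsection{The computed recurrence}

Fix a run of $k$ steps, so that $\beta_1,\dots,\beta_{k-1}>0$ and $\beta_k\ge0$. Let $T_k$ have diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_1,\dots,\beta_{k-1}$, and let $\uT=\col(T_k,\beta_ke_k^\T)$. Put $q_j=v_j/\norm{v_j}$; if $\beta_k=0$, let $q_{k+1}$ be any unit vector. With $Q_j=[q_1,\dots,q_j]$, define the local errors $F=[f_1,\dots,f_k]$ and $p=(p_1,\dots,p_k)$ by
\begin{equation}\label{eq:rec}
 AQ_k=Q_{k+1}\uT+F,\qquad p_j=\beta_jq_j^\T q_{j+1},\qquad p_0=0.
\end{equation}

A symmetric matrix and a unit vector \emph{reproduce the run} if $k$ steps of exact Lanczos on them return $T_k$ and $\beta_k$. These coefficients are determined by the moments of the spectral measure through degree $2k$ \cite{GM10}, so we use the same phrase for measures.

\section{Local errors and a coupled model}\label{sec:local}

\subsection{Local error bounds}

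The two lemmas of this subsection go back to Paige \cite{Pai76}; see also \cite[\S3]{Che26}.

\begin{lemma}\label{lem:local}
For $1\le j\le k$, $\ \norm{f_j}+|p_j|\lesssim\eps(\norm A+\beta_{j-1})$.
\end{lemma}

\begin{proof}
Let $b=\norm A+\beta_{j-1}$. Assumption~\ref{ass} shows, one after another, that $\norm{u_j}$, $\norm{w_j}$, $|\alpha_j|$, $\norm{z_j}$ and $\beta_j$ are $O(b)$. Every error committed in step $j$ is therefore $O(\eps b)$. Hence
\begin{align*}
 \beta_jv_{j+1}&=Av_j-\beta_{j-1}v_{j-1}-\alpha_jv_j+O(\eps b),\\
 \beta_jv_j^\T v_{j+1}&=v_j^\T w_j-\alpha_j\norm{v_j}^2+O(\eps b)=O(\eps b).
\end{align*}
Replacing each $v_i$ by $q_i$ moves it by at most $\eps$, which adds further errors $O(\eps b)$.
\end{proof}

Let $R_j$ be the strict upper triangle of $Q_j^\T Q_j$. We drop the subscript from $Q_k$ and $R_k$.

\begin{lemma}\label{lem:comm}
We have $\uT R-R_{k+1}\uT=\col(M,0)$, where $M\in\R^{k\times k}$ is upper triangular, $M_{jj}=p_{j-1}-p_j$, and $M-M^\T=Q^\T F-F^\T Q$.
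\end{lemma}

\begin{proof}
The last rows of $R$ and $R_{k+1}$ vanish, so the first identity holds with $M=T_kR-RT_k-\beta_kQ^\T q_{k+1}e_k^\T$. Its shape and diagonal can be read off from this formula. For the last identity, multiply \eqref{eq:rec} by $Q^\T$, insert $Q^\T Q=I+R+R^\T$, and use the symmetry of $Q^\T AQ$.
\end{proof}

\subsection{A dilation with a nearly invariant first copy}

The orthonormal vectors in the next proof are those of \cite[\S5.3]{Che26}, written with Blaschke--Potapov factors. The perturbation is different: it is a sum of shifts of one matrix $Z$, which plays the role of the perturbation in Paige's augmented model \cite{Pai10}. This keeps it small on the first copy of $A$.

\begin{proposition}\label{prop:coupled}
Let $J=\col(I_n,0,\dots,0)\in\R^{n(k+1)\times n}$. There is a symmetric matrix $H$ such that $(H,Jq_1)$ reproduces the run and
\[
 \norm{H-I_{k+1}\otimes A}\le8\sum_{j=1}^k(\norm{f_j}+|p_j|),\qquad
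 \norm{HJ-JA}_\F\le8(\norm F_\F+\norm p).
\]
\end{proposition}

\begin{proof}
We work first in the space of square summable sequences $(x_0,x_1,\dots)$ of vectors in $\R^n$. Let $n\times n$ matrices act on each term, let $Jx=(x,0,\dots)$, and let $S$ be the right shift. Thus $S^\T S=I$ and $S^\T J=0$.

\emph{Step 1: the basis.}
The operators $B_j=I+(S-I)q_jq_j^\T$ are isometries that commute with $S$. Put $W_0=J$, $W_j=B_1\cdots B_jJ$, and
\[
 \hat q_j=W_{j-1}q_j,\qquad \hat f_j=W_{j-1}f_j,\qquad g_j=(I-S)\hat q_j .
\]
Collect these vectors in $\widehat Q_j$, $\widehat F$ and $G_j$, again dropping the subscript $k$. The unit vectors $\hat q_1,\dots,\hat q_{k+1}$ are orthogonal, because for $i<j$ we have $\hat q_i^\T\hat q_j=(Jq_i)^\T B_i\cdots B_{j-1}Jq_j$ and $B_i^\T Jq_i=0$. Also $W_j=W_{j-1}-g_jq_j^\T$, so
\begin{equation}\label{eq:lift}
 \widehat Q_j=JQ_j-G_jR_j,\qquad \widehat F=JF-GN,
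\end{equation}
where $N$ is the strict upper triangle of $Q^\T F$. Let
\[
 X:=\widehat Q(I+R)=JQ+S\widehat QR .
\]
Then $J^\T X=Q$ and $(I-S^\T)X=\widehat Q$. It follows that $G^\T X=I$ and $\widehat F^\T X=F^\T Q-N^\T$.

\emph{Step 2: the perturbation.}
Define $D=\diag(q_j^\T f_j+p_{j-1}-p_j)$ and
\[
 Z=-\widehat FG^\T-G\widehat F^\T+GDG^\T,\qquad
 \Delta=\sum_{r\ge0}S^rZ(S^\T)^r .
\]
For a vector $x$, write $\mathcal T_x=[x,Sx,S^2x,\dots]$. The shifts of $W_jy$ are mutually orthogonal and have norm $\norm y$. Hence $\norm{\mathcal T_{\hat f_j}}=\norm{f_j}$ and $\norm{\mathcal T_{g_j}}\le2$. Since $\sum_rS^rxy^\T(S^\T)^r=\mathcal T_x\mathcal T_y^\T$ for these vectors, the series for $\Delta$ converges strongly, and
\[
 \norm\Delta\le\sum_j(4\norm{f_j}+4|D_{jj}|)\le8\sum_j(\norm{f_j}+|p_j|).
\]
Moreover $\Delta J=ZJ$. Since $\norm G\le2$, we have $\norm Z_\F\le4\norm F_\F+4\norm D_\F\le8(\norm F_\F+\norm p)$.

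\emph{Step 3: the recurrence.}
Lemma~\ref{lem:comm} says that $M=N-(F^\T Q-N^\T)+D$. By Step 1,
\begin{equation}\label{eq:ZX}
 ZX=-JF+GN-G(F^\T Q-N^\T)+GD=GM-JF .
\end{equation}
Let $\mathcal A=A+\Delta$ and $Y=\mathcal A\widehat Q-\widehat Q_{k+1}\uT$. From $\mathcal AJ=JA+ZJ$, $\mathcal AS=S\mathcal A+ZS$, \eqref{eq:rec} and \eqref{eq:lift}, we get
\begin{align*}
 \mathcal A\widehat Q&=JAQ+ZX-(I-S)\mathcal A\widehat QR
   =JAQ+ZX-G_{k+1}\uT R-(I-S)YR,\\
 \widehat Q_{k+1}\uT&=JAQ-JF-G_{k+1}R_{k+1}\uT .
\end{align*}
Subtracting, and using Lemma~\ref{lem:comm} and \eqref{eq:ZX}, gives $Y=-(I-S)YR$. Since $R$ is nilpotent, $Y=0$.

The vectors $\hat q_1,\dots,\hat q_{k+1}$ are supported on the terms $0,\dots,k$. The compression $H$ of $\mathcal A$ to these terms therefore satisfies $H\widehat Q=\widehat Q_{k+1}\uT$, and it inherits both bounds.
\end{proof}

\begin{corollary}\label{cor:coupled}
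Under Assumption~\ref{ass},
\[
 \norm{H-I_{k+1}\otimes A}\lesssim k\eps\norm A,\qquad \norm{HJ-JA}_\F\lesssim\sqrt k\,\eps\norm A .
\]
\end{corollary}

\begin{proof}
Let $b_j=\norm A+\beta_j$. Apply Proposition~\ref{prop:coupled} to the first $j$ steps. Since $\beta_j$ is at most the norm of the resulting model, Lemma~\ref{lem:local} gives $b_j\le2\norm A+C\eps\sum_{i=0}^{j-1}b_i$. By induction, $b_j\le2(1+C\eps)^j\norm A\lesssim\norm A$. Thus $\norm{f_j}+|p_j|\lesssim\eps\norm A$ for all $j\le k$.
\end{proof}

\section{Decoupling}\label{sec:decouple}

This section does not refer to the Lanczos algorithm. Let $A$ and $H$ be symmetric matrices, let $J$ have orthonormal columns, let $v\in\R^n$ be a unit vector, and suppose that $\norm{HJ-JA}_\F\le\eta$. We will write $\mu(H,Jv)$ as a mixture of spectral measures of nearby problems of order $n$.

Choose coordinates in which $A=\diag(\lambda_1,\dots,\lambda_n)$ and $v\ge0$. Write $\mu(H,Jv)=\sum_a\omega_a\delta_{\theta_a}$ with distinct \emph{atoms} $\theta_a$ and weights $\omega_a>0$. Indices $a,b$ refer to atoms, and $i,j$ to eigenvalues of $A$. We identify a probability vector $\nu=(\nu_a)$ with the measure $\sum_a\nu_a\delta_{\theta_a}$. Put
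\[
 D_{ai}=(\theta_a-\lambda_i)^2,\qquad d_a=\min_i|\theta_a-\lambda_i|,\qquad \delta=\max_ad_a,
\]
and let $\sigma(a)$ be the least $i$ attaining $d_a$. The atoms with $\sigma(a)=i$ form the $i$th \emph{cell}. The convex hulls of different cells are disjoint.

\subsection{Approach sketch}

Moving an eigenvalue of $A$ to $\theta_a$ costs at least $d_a^2$ in squared Frobenius norm, however little weight it carries. An atom far from the spectrum must therefore appear in the mixture rarely, and carry a large weight when it does appear.

We first show that weight can be moved by a rotation that nearly commutes with $A$. Next, we obtain $\omega$ from weights on the $\lambda_i$ by a transport plan in which atom $a$ has a budget $t_a$, with $\sum_at_a\lesssim\eta^2$. Finally, we round the budgets at random so that each is either zero or at least $d_a^2$.

\subsection{Changing weights by a rotation}

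\begin{definition}
Let $x\ge0$ be a unit vector in $\R^n$ and let $\nu$ be a probability vector on the atoms. A matrix $L=(L_{ai})$ \emph{links} $x$ to $\nu$ if $Lx=\sqrt\nu$ and $L^\T\sqrt\nu=x$. Its \emph{energy} is $\sum_{a,i}D_{ai}L_{ai}^2$. We write $u(\nu)\in\R^n$ for the unit vector with entries $(\sum_{\sigma(a)=i}\nu_a)^{1/2}$.
\end{definition}

Let $\psi_a$ be the normalized projection of $Jv$ onto the eigenspace of $H$ for $\theta_a$, and put $K_{ai}=\psi_a^\T Je_i$. The $\psi_a$ are orthonormal, $Jv=\sum_a\sqrt{\omega_a}\,\psi_a$, and $(\theta_a-\lambda_i)K_{ai}=\psi_a^\T(HJ-JA)e_i$. Therefore
\begin{equation}\label{eq:K}
 \norm K\le1,\quad\text{and $K$ links $v$ to $\omega$ with energy at most $\eta^2$.}
\end{equation}

\begin{lemma}[Rotation]\label{lem:rot}
If $L$ links $x$ to $\nu$ with energy $\mathcal E$, then there is an orthogonal matrix $U$ with $Ux=u(\nu)$ and $\norm{[A,U]}_\F\le8\sqrt{\mathcal E}$.
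\end{lemma}

\begin{proof}
Write $u=u(\nu)$. Let $N_{ia}=\sqrt{\nu_a}/u_i$ if $\sigma(a)=i$ and $u_i>0$, and $N_{ia}=0$ otherwise. Then $\norm N\le1$, $N\sqrt\nu=u$, $N^\T u=\sqrt\nu$ and $AN=N\diag(\lambda_{\sigma(a)})$. Since $|\lambda_{\sigma(a)}-\lambda_i|\le2|\theta_a-\lambda_i|$, the matrix $\Gamma=NL$ satisfies
\[
 \Gamma x=u,\qquad\Gamma^\T u=x,\qquad\norm{[A,\Gamma]}_\F\le2\sqrt{\mathcal E}.
\]
Let $P=\diag(u_i/(u_i+x_i))$ and $P'=\diag(x_i/(u_i+x_i))$, with $0/0=0$. These are contractions that commute with $A$. The skew-symmetric matrix $Y=P\Gamma P'-P'\Gamma^\T P$ satisfies
\[
 Y(u+x)=Pu-P'x=u-x,\qquad \norm{[A,Y]}_\F\le4\sqrt{\mathcal E}.
\]
Its Cayley transform $U=(I-Y)^{-1}(I+Y)$ is orthogonal and maps $x$ to $u$. Finally, $[A,U]=2(I-Y)^{-1}[A,Y](I-Y)^{-1}$ and $\norm{(I-Y)^{-1}}\le1$.
\end{proof}

\subsection{A transport plan}

In this subsection and the next we assume that all $D_{ai}$ are positive. The weights in the following lemma maximize a mixture likelihood, and \eqref{eq:kkt} is the usual optimality condition \cite{Lin83}. The point of the lemma is the bound on $\tau$.

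\begin{lemma}[Budgets]\label{lem:budget}
There are a probability vector $w\in\R^n$ and numbers $t_a>0$ such that
\begin{equation}\label{eq:kkt}
 \omega_a=t_a\sum_i\frac{w_i}{D_{ai}},\qquad
 \sum_a\frac{t_a}{D_{ai}}\le1\quad\text{for all $i$, with equality if }w_i>0,
\end{equation}
and $\tau:=\sum_at_a\le49\eta^2$.
\end{lemma}

\begin{proof}
Let $w$ maximize $\sum_a\omega_a\log\sum_iw_i/D_{ai}$ over probability vectors, and define $t_a$ by the first part of \eqref{eq:kkt}. The $i$th partial derivative at $w$ is $\sum_at_a/D_{ai}$. It is largest on the support of $w$, and its $w$-average is $\sum_a\omega_a=1$. This proves \eqref{eq:kkt}.

To bound $\tau$, put
\[
 \eta_a^2=\sum_iD_{ai}K_{ai}^2,\qquad
 \kappa_a^2=\sum_i\frac1{D_{ai}}\sum_bD_{bi}K_{bi}^2 .
\]
By \eqref{eq:K} and \eqref{eq:kkt}, $\sum_a\eta_a^2\le\eta^2$ and $\sum_at_a\kappa_a^2\le\eta^2$. Fix $a$, let $j=\sigma(a)$, and define $\rho(x)=|x-\lambda_j|+d_a$. This function is $1$-Lipschitz, and $D_{ai}\le\rho(\lambda_i)^2\le9D_{ai}$ for all $i$. We make three comparisons.

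First, $\sqrt{\omega_a}=\sum_iK_{ai}v_i$, so by Cauchy--Schwarz,
\[
 \omega_a\le\eta_a^2\sum_i\frac{v_i^2}{D_{ai}}\le9\eta_a^2\sum_i\frac{v_i^2}{\rho(\lambda_i)^2}.
\]
Second, $v=K^\T\sqrt\omega$ gives
\[
 \frac{v_i}{\rho(\lambda_i)}=\sum_b\Bigl(K_{bi}+K_{bi}\frac{\rho(\theta_b)-\rho(\lambda_i)}{\rho(\lambda_i)}\Bigr)\frac{\sqrt{\omega_b}}{\rho(\theta_b)} .
\]
The matrix in parentheses is $K$ plus a matrix of Frobenius norm at most $\kappa_a$. Hence
\[
 \sum_i\frac{v_i^2}{\rho(\lambda_i)^2}\le(1+\kappa_a)^2\sum_b\frac{\omega_b}{\rho(\theta_b)^2}.
\]
Third, $\rho(\lambda_i)^2\le2\rho(\theta_b)^2+2D_{bi}$ and $\rho(\theta_b)^2\ge D_{bj}$. With \eqref{eq:kkt}, this yields
\[
 \sum_b\frac{\omega_b}{\rho(\theta_b)^2}
 =\sum_iw_i\sum_b\frac{t_b}{\rho(\theta_b)^2D_{bi}}
 \le\sum_i\frac{w_i}{\rho(\lambda_i)^2}\sum_b\Bigl(\frac{2t_b}{D_{bi}}+\frac{2t_b}{D_{bj}}\Bigr)
 \le\frac{4\omega_a}{t_a}.
\]
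Together these give $\sqrt{t_a}\le6\eta_a(1+\kappa_a)$. Multiply by $\sqrt{t_a}$, sum over $a$, and apply Cauchy--Schwarz to obtain $\tau\le6\eta(\sqrt\tau+\eta)$. Thus $\sqrt\tau\le7\eta$.
\end{proof}

Fix these $w$ and $t$, and let $\mathcal I=\{i:w_i>0\}$.

\begin{definition}
A \emph{plan} is a pair $(s,y)$ of nonnegative arrays with
\[
 \sum_ay_{ai}=1,\qquad y_{ai}\le s_a/D_{ai}\qquad(i\in\mathcal I).
\]
Its \emph{output} is the probability vector $\nu_a=\sum_{i\in\mathcal I}w_iy_{ai}$, and its \emph{cost} is $|s|=\sum_as_a$. The plan is \emph{rounded} if, for each $a$, either $s_a=0$ or $s_a\ge d_a^2$.
\end{definition}

By \eqref{eq:kkt}, $(t_a,\,t_a/D_{ai})$ is a plan with output $\omega$ and cost $\tau$. It need not be rounded.

\begin{lemma}[Realization]\label{lem:real}
The output $\nu$ of a rounded plan is a mixture of measures $\mu(A+E,v)$ with $E$ symmetric and $\norm E_\F\le64\eta+9\sqrt{|s|}$.
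\end{lemma}

\begin{proof}
For any plan, let $L_{ai}=y_{ai}\sqrt{w_i/\nu_a}$ if $i\in\mathcal I$ and $\nu_a>0$, and $L_{ai}=0$ otherwise. Then $L$ links $\sqrt w$ to $\nu$. Its energy is
\[
 \sum_{a:\,\nu_a>0}\ \sum_{i\in\mathcal I}(D_{ai}y_{ai})\frac{w_iy_{ai}}{\nu_a}\le|s| .
\]
Apply Lemma~\ref{lem:rot} three times: to $K$, to the link of the plan $(t_a,\,t_a/D_{ai})$, and to the link of the given plan. The resulting rotations, with the second inverted, map
\[
 v\longmapsto u(\omega)\longmapsto\sqrt w\longmapsto u(\nu).
\]
Their product $U$ satisfies $\norm{[A,U]}_\F\le8\eta+56\eta+8\sqrt{|s|}$.

For each $i$, draw $\vartheta_i$ from $\nu$ conditioned on the $i$th cell; take $\vartheta_i=\lambda_i$ if that cell has no mass. Let $A+E=U^\T\diag(\vartheta_i)U$. Then $\mu(A+E,v)=\sum_iu(\nu)_i^2\delta_{\vartheta_i}$, whose expectation is $\nu$. If $\nu_a>0$, then $s_a>0$, and so $d_a^2\le s_a$. Hence $\sum_i(\vartheta_i-\lambda_i)^2\le|s|$ and $\norm E_\F\le\sqrt{|s|}+\norm{[A,U]}_\F$.
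\end{proof}

\subsection{Rounding the plan}

We need a packing estimate. It is related to the comparison of half-plane capacity with area in \cite{LLN09}; we give a direct proof.

\begin{lemma}[Packing]\label{lem:pack}
Consider finitely many points $x_i\in\R$ with radii $r_i>0$. Suppose that $|x_i-x_j|\ge\min(r_i,r_j)$ for $i\ne j$ and that
\[
 \sum_{a:\,|\theta_a-x_i|\ge r_i}\frac{t_a}{(\theta_a-x_i)^2}\ge\frac18\qquad\text{for all }i .
\]
Then $\sum_ir_i^2\lesssim\tau$.
\end{lemma}

\begin{proof}
Points with radii in $(2^{-l-1}r,2^{-l}r]$ are at least $2^{-l-1}r$ apart. So, for an interval $I$ of length $|I|\ge r$,
\begin{equation}\label{eq:count}
 \sum_{x_i\in I,\ r_i\le r}r_i^2\le\sum_{l\ge0}\Bigl(\frac{2^{l+1}|I|}r+1\Bigr)4^{-l}r^2\le6r|I| .
\end{equation}
Let $t(I)=\sum_{\theta_a\in I}t_a$ and $I_{i,m}=[x_i-2^mr_i,x_i+2^mr_i]$. For each $i$ there is an integer $m=m(i)\ge1$ with $t(I_{i,m})\ge3^mr_i^2/96$. Otherwise the sum in the hypothesis would be at most $\sum_{m\ge1}4^{1-m}r_i^{-2}\,t(I_{i,m})<1/8$.

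Fix $m$. Go through the intervals $I_{i,m}$ with $m(i)=m$ from longest to shortest, and keep an interval if it is disjoint from those already kept. Every $j$ with $m(j)=m$ then has a kept $i$ with $r_j\le r_i$ and $|x_j-x_i|\le2^{m+1}r_i$. By \eqref{eq:count} and disjointness,
\[
 \sum_{m(j)=m}r_j^2\le\sum_{i\text{ kept}}24\cdot2^mr_i^2\le24\cdot96\,(2/3)^m\,\tau .
\]
Summing over $m$ finishes the proof.
\end{proof}

The next proof borrows two devices from facility location: filtering at a quantile \cite{LV92}, and independent rounding supported by a deterministic fallback \cite{CS03}.

\begin{lemma}[Rounding]\label{lem:round}
There is an absolute constant $C_0$ with the following property. For every real vector $h=(h_a)$ there is a random rounded plan, taking finitely many values, whose output $\nu$ and cost $|s|$ satisfy
\[
 \E\,h^\T\nu\ge h^\T\omega,\qquad\E|s|\le C_0\tau,\qquad|s|\le C_0\tau+\delta^2\ \text{ always}.
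\]
\end{lemma}

\begin{proof}
For $i\in\mathcal I$, let $P_i(c)=\sum_{a:\,h_a\ge c}t_a/D_{ai}$, and let $\varphi_i$ be the largest $c$ with $P_i(c)\ge1/8$. It exists because $P_i(\min_ah_a)=1$.

\emph{Step 1: the fallback.}
Among the atoms with $h_a\ge\varphi_i$, let $b(i)$ be one nearest to $\lambda_i$, and let $r_i>0$ be its distance from $\lambda_i$. Go through $\mathcal I$ in order of decreasing $\varphi_i$, and select $i$ unless $|\lambda_i-\lambda_j|\le r_j$ for some previously selected $j$. The selected pairs $(\lambda_j,r_j)$ satisfy the hypotheses of Lemma~\ref{lem:pack}. Define
\[
 s^0_a=\sum_{j\text{ selected},\ b(j)=a}4r_j^2 .
\]
Then $|s^0|\lesssim\tau$, and each nonzero $s^0_a$ is at least $d_a^2$. Every $i\in\mathcal I$ has a selected $j$, possibly $i$ itself, with $\varphi_j\ge\varphi_i$ and $|\lambda_i-\lambda_j|\le r_j$. The atom $b=b(j)$ therefore satisfies
\begin{equation}\label{eq:fallback}
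 h_b\ge\varphi_i,\qquad s^0_b\ge D_{bi}.
\end{equation}

\emph{Step 2: the random plan.}
Let $m_a=\max(2t_a,d_a^2)$. Independently for each $a$, let $\xi_a=m_a$ with probability $2t_a/m_a$, and $\xi_a=0$ otherwise. Let $\mathcal G$ be the event that $\sum_a\xi_a\le10\tau+\delta^2$, and put $s=s^0+1_{\mathcal G}\,\xi$. Since $\E\xi_a=2t_a$, both cost bounds hold.

For each $i\in\mathcal I$, go through the atoms in order of decreasing $h_a$, and make $y_{ai}$ as large as the constraints $y_{ai}\le s_a/D_{ai}$ and $\sum_ay_{ai}\le1$ allow. By \eqref{eq:fallback} the total reaches $1$, so $(s,y)$ is a rounded plan. For every $c$,
\[
 Y_i(c):=\sum_{a:\,h_a\ge c}y_{ai}=\min\Bigl(1,\sum_{a:\,h_a\ge c}\frac{s_a}{D_{ai}}\Bigr).
\]

\emph{Step 3: domination.}
We claim that $\E Y_i(c)\ge P_i(c)$. If $c\le\varphi_i$, then $Y_i(c)=1$ by \eqref{eq:fallback}. Suppose $c>\varphi_i$, so that $P:=P_i(c)<1/8$. For the atoms with $h_a\ge c$, let $X_a=\xi_a/D_{ai}$, and let $X$ be their sum. Then $\E X=2P$. Also $X_a\le1$, because $2t_a/D_{ai}\le2P<1$ and $d_a^2\le D_{ai}$.

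Let $\mathcal B_a$ be the event that $\sum_{b\ne a}\xi_b>8\tau$. It has probability at most $1/4$ by Markov's inequality. Outside $\mathcal B_a$ the event $\mathcal G$ holds, since $m_a\le2\tau+\delta^2$. Using $\max(1,X)\le1+(X-X_a)$ and $1/(1+x)\ge1-x$, we find
\[
 Y_i(c)\ge\sum_{a:\,h_a\ge c}\frac{1_{\mathcal G}X_a}{\max(1,X)}
 \ge\sum_{a:\,h_a\ge c}X_a\bigl(1-(X-X_a)-1_{\mathcal B_a}\bigr).
\]
In each term the two factors are independent. Hence $\E Y_i(c)\ge2P(1-\frac14-\frac14)=P$, as claimed.

Integrating the claim over $c\ge\min_ah_a$ gives $\E\sum_ah_ay_{ai}\ge\sum_ah_at_a/D_{ai}$. Multiply by $w_i$, sum over $i$, and use \eqref{eq:kkt} to get $\E\,h^\T\nu\ge h^\T\omega$.
\end{proof}

\subsection{The decoupling theorem}

We pass from rounding to an exact convex decomposition by duality, as in \cite{CV02}.

\begin{theorem}[Decoupling]\label{thm:decouple}
Let $A$ and $H$ be symmetric, $J^\T J=I_n$, $\norm v=1$, and $\norm{HJ-JA}_\F\le\eta$. Suppose that every atom of $\mu(H,Jv)$ is within $\delta$ of the spectrum of $A$. Then there are finitely many symmetric $E_r\in\R^{n\times n}$ and weights $\pi_r\ge0$ summing to $1$ such that
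\[
 \mu(H,Jv)=\sum_r\pi_r\,\mu(A+E_r,v),\qquad
 \sum_r\pi_r\norm{E_r}_\F^2\lesssim\eta^2,\qquad
 \max_r\norm{E_r}_\F\lesssim\eta+\delta .
\]
\end{theorem}

\begin{proof}
If $\eta=0$, then $\mu(H,Jv)=\mu(A,v)$. Otherwise, replace $A$ by $A+\gamma I$, with $0<\gamma\le\eta/\sqrt n$ chosen so that no eigenvalue coincides with an atom. This changes $\eta$, $\delta$ and each $\norm{E_r}_\F$ by at most $\eta$. We may therefore assume that all $D_{ai}$ are positive.

Let $\mathcal K$ be the set of pairs $(\nu,|s|)$ arising from rounded plans of cost at most $C_0\tau+\delta^2$. It is compact, so
\[
 \mathcal C=\operatorname{conv}\mathcal K+\{0\}\times[0,\infty)
\]
is closed and convex. Suppose that $(\omega,C_0\tau)\notin\mathcal C$. Then there are a vector $h$ and a number $\zeta$ with
\[
 h^\T\nu-\zeta x<h^\T\omega-\zeta C_0\tau\qquad\text{for all }(\nu,x)\in\mathcal C .
\]
Letting $x\to\infty$ shows that $\zeta\ge0$. Averaging the inequality over the random plan of Lemma~\ref{lem:round} now gives a contradiction.

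Thus $\omega$ is a mixture of outputs of rounded plans whose costs are at most $C_0\tau+\delta^2$ and have mean at most $C_0\tau$. Apply Lemma~\ref{lem:real} to each plan, and recall that $\tau\le49\eta^2$.
\end{proof}

\begin{remark}
The mean square bound loses only a constant factor. Any mixture arises from $H=\diag(A+E_r)$ and $J=\col(\sqrt{\pi_r}\,I)$, for which $\norm{HJ-JA}_\F^2=\sum_r\pi_r\norm{E_r}_\F^2$.
\end{remark}

\section{A block diagonal backward model}\label{sec:backward}

\subsection{The backward theorem}

A \emph{block diagonal model} is a pair
\[
 \widetilde A=\diag(A+E_1,\dots,A+E_m),\qquad\widetilde v=\col(c_1q_1,\dots,c_mq_1)
\]
that reproduces the run, where the $E_r$ are symmetric and $\sum_rc_r^2=1$. Its spectral measure is $\sum_rc_r^2\,\mu(A+E_r,q_1)$.

\begin{theorem}[Block diagonal backward model]\label{thm:main}
Under Assumption~\ref{ass}, every run of $k$ steps has a block diagonal model with $m\le2k+1$ and
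\[
 \Bigl(\sum_rc_r^2\norm{E_r}_\F^2\Bigr)^{1/2}\lesssim\sqrt k\,\eps\norm A,\qquad
 \max_r\norm{E_r}_\F\lesssim k\eps\norm A .
\]
\end{theorem}

\begin{proof}
Take $H$ and $J$ from Proposition~\ref{prop:coupled}. By Corollary~\ref{cor:coupled} and Weyl's inequality, Theorem~\ref{thm:decouple} applies to $v=q_1$ with $\eta\lesssim\sqrt k\,\eps\norm A$ and $\delta\lesssim k\eps\norm A$. The resulting mixture reproduces the run and obeys both bounds.

Now keep the $E_r$ fixed. Minimize $\sum_r\pi_r\norm{E_r}_\F^2$ over all $\pi\ge0$ for which the mixture has the same moments of degrees $0,\dots,2k$. This linear program has a compact nonempty feasible set and $2k+1$ equality constraints. It therefore has an optimal solution with at most $2k+1$ nonzero entries. Set $c_r=\sqrt{\pi_r}$.
\end{proof}

\begin{remark}
Let $O$ be an orthogonal matrix with $Oc=e_1$. Conjugation by $O\otimes I$ fixes $I_m\otimes A$ and sends $\widetilde v$ to $\col(q_1,0,\dots,0)$. So every block diagonal model gives a model of the form \eqref{eq:chen} on $m$ copies, with $\norm\Delta=\max_r\norm{E_r}$.
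\end{remark}

\subsection{A model of order $n+k$}

If an operator norm bound on the blocks is enough, the model can be made much smaller. The next theorem says that, after an ordinary perturbation of $A$, the run is exact for a matrix obtained by splitting eigenvalues while preserving their weights. This is the kind of model used experimentally in \cite{GS92}, although here the splitting depends on the run. The count of atoms adapts the classical theory of principal representations of moment sequences \cite{KS66}.

\begin{theorem}[Clustered model]\label{thm:cluster}
Under Assumption~\ref{ass}, there are an orthonormal basis $x_1,\dots,x_n$ of $\R^n$ and probability measures $\nu_i$ with $m_i$ atoms such that:
\begin{enumerate}
\item[(i)] $\norm{\sum_i\lambda_ix_ix_i^\T-A}_\F\lesssim\sqrt k\,\eps\norm A$, where the $\lambda_i$ are the eigenvalues of $A$;
\item[(ii)] every atom $\theta$ of $\nu_i$ satisfies $|\theta-\lambda_i|\lesssim k\eps\norm A$, and $\sum_im_i\le n+k$;
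\item[(iii)] the measure $\sum_i(x_i^\T q_1)^2\,\nu_i$ reproduces the run.
\end{enumerate}
Moreover, there is a block diagonal model with at most $k+1$ blocks, which commute with one another and satisfy $\norm{E_r}\lesssim k\eps\norm A$.
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{sec:decouple} for $(H,Jq_1)$. By \eqref{eq:K} and Lemma~\ref{lem:rot}, there is an orthogonal $U$ with $Uq_1=u:=u(\omega)$ and $\norm{[A,U]}_\F\le8\eta$. The vectors $x_i=U^\T e_i$ satisfy (i), and $x_i^\T q_1=u_i$. If $u_i=0$, set $\nu_i=\delta_{\lambda_i}$. Otherwise let $I_i\subset[\lambda_i-\delta,\lambda_i+\delta]$ be the convex hull of the $i$th cell.

Let the $\nu_i$ with $u_i>0$ range over the probability measures on the disjoint intervals $I_i$. The moments of degrees $1,\dots,2k+1$ of $\sum_iu_i^2\nu_i$ then fill a compact convex subset of $\R^{2k+1}$, which contains the moment vector of $\omega$. Choose the $\nu_i$ to match the first $2k$ moments of $\omega$ and, subject to this, to minimize the last moment. Then (iii) holds, and the moment vector is a boundary point of the set.

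A supporting hyperplane at this point gives a nonconstant polynomial $\phi$ of degree at most $2k+1$ such that each $\nu_i$ is supported on the minimizers of $\phi$ over $I_i$. Between two consecutive minimizers lies a local maximum of $\phi$, and $\phi$ has at most $k$ local maxima. Hence $\sum_i(m_i-1)\le k$, which gives (ii).

Finally, let $\vartheta_i:(0,1)\to\R$ be the quantile function of $\nu_i$. Together these functions have at most $k$ jumps, so $B(s)=\sum_i\vartheta_i(s)x_ix_i^\T$ takes at most $k+1$ values. These matrices commute, $\norm{B(s)-A}\le8\eta+\delta$, and $\int_0^1\mu(B(s),q_1)\,ds$ is the measure in (iii).
\end{proof}

\subsection{Quadrature}

For a single polynomial, the block diagonal structure gives backward stability in the classical sense, with no enlargement of the problem. This holds even when $k>n$.

\begin{corollary}\label{cor:quad}
Under Assumption~\ref{ass}, for every real polynomial $\phi$ of degree at most $2k-1$ there is a symmetric $E\in\R^{n\times n}$, depending on $\phi$, such that
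\[
 e_1^\T\phi(T_k)e_1=q_1^\T\phi(A+E)q_1,\qquad\norm E_\F\lesssim k\eps\norm A .
\]
\end{corollary}

\begin{proof}
Gauss quadrature for the model of Theorem~\ref{thm:main} is exact on $\phi$, so the left side equals $\sum_rc_r^2\,q_1^\T\phi(A+E_r)q_1$. This average lies between two of the values $q_1^\T\phi(A+E_r)q_1$. Apply the intermediate value theorem on the segment joining the corresponding matrices $E_r$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The following runs satisfy Assumption~\ref{ass}. In each, all operations other than the one specified are exact. The lower bounds hold in the operator norm, and hence also in the Frobenius norm.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] For each $k\ge2$ and all sufficiently small $\eps>0$, there is a run with orthonormal Lanczos vectors for which every block diagonal model has $\sum_rc_r^2\norm{E_r}^2\ge k\eps^2\norm A^2/4$.
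\item[(b)] For each $k$ and $0<\eps\le1/(100k)$, there is a run for which every matrix $I_m\otimes A+\Delta$ that reproduces it has $\norm\Delta\ge k\eps\norm A/2$ and $m\ge(k+1)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $B$ be the tridiagonal matrix of order $k$ with zero diagonal and unit off-diagonals. Its largest eigenvalue $\theta=\norm B$ is simple, and the corresponding unit eigenvector $x$ satisfies $0<x_j\le\sqrt{2/k}$. Put $\gamma=\eps\theta\sqrt{k/2}$ and $A=B+\gamma xx^\T$, so that $\norm A=\theta+\gamma$. Since $\norm{Ae_j-Be_j}\le\eps\norm A$, we may take $\fl(Ae_j)=Be_j$. Starting from $e_1$, the run has $v_j=e_j$, $T_k=B$ and $\beta_k=0$. Every model therefore has spectral measure $\mu(B,e_1)$, which gives mass $x_1^2$ to $\theta$.

Let $E$ be symmetric, and let $y$ be the projection of $e_1$ onto the kernel of $A+E-\theta I$. Then $y=(\theta I-A)^{-1}Ey$, and so
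\[
 \norm y^2=e_1^\T y\le\norm{(\theta I-A)^{-1}e_1}\,\norm E\,\norm y .
\]
The mass of $\mu(A+E,e_1)$ at $\theta$ is $\norm y^2$. Averaging over the blocks gives
\[
 x_1^2\le\norm{(\theta I-A)^{-1}e_1}^2\sum_rc_r^2\norm{E_r}^2 .
\]
As $\eps\to0$ with $k$ fixed, $\norm{(\theta I-A)^{-1}e_1}^2=x_1^2/\gamma^2+O(1)$. The sum is thus at least $(1-o(1))\gamma^2=(1-o(1))k\eps^2\norm A^2/2$.

(b) Let $A=\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]$, $v_1=e_1$ and $\fl(Ax)=(A+\eps e_2e_1^\T)x$. By induction, all $\alpha_j$ vanish and
\[
 v_{2i-1}=(-1)^{i-1}e_1,\quad v_{2i}=(-1)^{i-1}e_2,\quad\beta_{2i-1}=1+i\eps,\quad\beta_{2i}=i\eps .
\]
A matrix that reproduces the run has norm at least $\max_{j\le k}\beta_j\ge1+k\eps/2$. Its order is at least $k+1$, because $\beta_k>0$.
\end{proof}

\begin{remark}
The count $n+k$ in Theorem~\ref{thm:cluster} is within one of the best possible for every $n$. Take $A=\diag(1,0,\dots,0)$, $v_1=e_1$ and $\fl(x^\T y)=(1-\eps)x^\T y$. Then $v_j=e_1$, $0<\beta_j\le\eps$ and $\alpha_j\ge(1-\eps)^2$ for all $j$, so all eigenvalues of $T_k$ exceed $1/2$. By interlacing, a measure that reproduces the run has at least $k$ atoms above $1/2$. If the clusters have radius less than $1/2$, this forces $m_1\ge k$, and hence $\sum_im_i\ge n+k-1$.
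\end{remark}

\end{document}
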